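# How much of a certificate survives a singularity: the scaling law on every closed manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sobolev discrepancy controls the quadrature error of smooth integrands, and for positive rules part of this control extends to singular ones. A recent scaling law predicts how much from the order and codimension of the singularity. In Sobolev norms it was proved for point singularities on round spheres.

We treat every bounded Borel integrand on every closed smooth Riemannian $d$-manifold, with any certificate $B^\tau_{p,p}$, $1\le p<\infty$, $\tau>d/p$. The largest error of a positive rule of given discrepancy is determined by local polynomial approximation errors, up to constants and a term linear in the discrepancy. This yields the predicted law along smooth submanifolds of any codimension.

We then study the Fréchet gradient at a point whose cut locus has Hausdorff codimension $c$, with $d\ge2$ and no assumption on the structure of the cut locus. In $H^\tau$ the exponent is the predicted $c/(\tau+c/2)$ when $c\le4$ or $c=d$. For $5\le c\le d-1$ the best exponent valid for all smooth metrics is strictly smaller and equals $(4c+8)/(6\tau+2c+3)$. For $2\le c\le d-1$ our upper bounds lose an arbitrarily small power. The predicted exponent is therefore correct in dimensions up to five and fails for some metric in every higher dimension.

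## 1 Introduction

Means on curved spaces are computed by replacing an integral with a finite sum. On a closed Riemannian manifold $\mathcal M$ with normalized volume $\sigma$ and a smooth data density $h$, the Fréchet objective and its gradient are

$$\int \tfrac12 d(x,y)^2\,h(y)\,\mathrm d\sigma(y),\qquad -\int \operatorname{Log}_x(y)\,h(y)\,\mathrm d\sigma(y). \tag{1}$$

A rule $Q$ usually comes with a certificate, a bound on its worst-case error $D(Q)$ in a space of smooth functions. The logarithm lies in no such space, because it is discontinuous at the cut locus of $x$. *How large can the error be if we know only $D(Q)$ and that the weights are positive?*

Anonymous (2026, Theorems 3.3 and 3.4) proposed an answer. A singularity of order $m$ on a set of codimension $c$ should leave an error of order $D^\kappa$, with

$$\kappa=\frac{m+c}{c+\beta}, \tag{2}$$

where a bump of width $r$ along the set has norm of order $r^{-\beta}$. In Sobolev norms they prove this for point singularities on round spheres. They leave the cut loci of other codimensions on other manifolds as a prediction. They also expect the borderline $m=\beta$ to cost the power $1/p$ of a logarithm in $L^p$-based norms.

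We first answer the question for every bounded integrand (Section 2). The answer is a two-sided formula in which the integrand is cut off at a scale that may vary from point to point. Along a smooth submanifold one scale suffices, and the formula returns (2) with the expected logarithm (Section 3).

A cut locus is harder. It need not be triangulable, and the logarithm can be nearly singular far from it. Section 4 shows that this creates exactly one competing exponent. It is that of a singularity of order $m+\frac13$ and codimension $1+\frac{2c}3$, and it can matter only when $c\ge5$. The formula also removes the factor $N^\epsilon$ from the bound of Anonymous (2026, Corollary 3.5) for spherical designs.

**Relation to prior work.** The closest work is Anonymous (2026). From it we take the question, the use of sandwiches and multipoles, and their pairing by the minimax theorem.

One-sided $K$-functionals and averaged moduli of smoothness go back to Popov (1984) and Popov & Khristov (1983). In our problem the gap is measured in $L^1$ and the smoothness in $L^p$, which is what forces a variable scale. The stopping-time construction is in the spirit of Kruglyak (1996). Colzani et al. (2011) and Brandolini et al. (2014) use one-sided approximation on manifolds to bound the discrepancy of sets for positive rules.

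On the geometric side we use the work of Itoh & Tanaka (1998; 2001) on cut loci, the picture of the regular conjugate locus due to Warner (1965), and an estimate for convex functions of Carlier et al. (2024). We count zeros by the polynomial approximation method of Yomdin (1983), and we build metrics by capping a prescribed disc, as in Weinstein (1968). To our knowledge the formula of Theorem 2.2 and the law of Theorem 4.1 are new.

## 2 The oscillation of an integrand

**Setting.** $\mathcal M$ is a closed connected $C^\infty$ Riemannian manifold of dimension $d$. Fix $1\le p<\infty$, its conjugate exponent $q$, and $\tau>d/p$. The certificate is the Besov space $H=B^\tau_{p,p}(\mathcal M)$, which is $H^\tau(\mathcal M)$ for $p=2$. A *positive rule* is a finitely supported probability measure, and

$$D(Q)=\sup\{|Qf-\sigma f|:\ \|f\|_H\le1\}.$$

Let $g$ be a bounded Borel function, scalar or vector valued, on a Borel set $\Omega$ of full measure. We study

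$$\mathcal E_g(t)=\sup\{|Qg-\sigma g|:\ Q\text{ a positive rule with nodes in }\Omega,\ D(Q)\le t\},\qquad 0<t\le1.$$

Choose finitely many charts, each defined near $[-5,5]^d$, such that the images of $(-1,1)^d$ cover $\mathcal M$. Let $X$ be the disjoint union of the cubes $[-2,2]^d$ of these charts, with Lebesgue measure. Write $B(y,r)$ for the open coordinate cube of centre $y$ and half-side $r$. Fix an integer $n>\tau$.

**Definition 2.1** (oscillation, cost). For $j\ge0$ and $y\in X$, let

$$\omega_j(y)=\inf_{\deg\pi\le n}\ \sup_{B(y,2^{-j})\cap\Omega}|g-\pi|,$$

where $\pi$ ranges over polynomials in the coordinates. The *cost* of $g$ is

$$\mathcal K_g(t)=\inf_{F\ge0}\Big\{\int_XF+t\Big(\sum_{j\ge0}2^{j\tau p}\int_X(\omega_j-F)_+^p\Big)^{1/p}\Big\}. \tag{3}$$

The functions $\omega_j$ are lower semicontinuous and decrease in $j$. At each point, the oscillation below the level $F$ is paid for by positivity. The oscillation above it is paid for by the certificate.

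**Theorem 2.2** (the law for every integrand; Appendix A). *There is $C$, independent of $g$, $\Omega$ and $t$, such that*

$$C^{-1}\mathcal K_g(t)\le\mathcal E_g(t)\le C\big(\mathcal K_g(t)+t\|g\|_\infty\big).$$

*The lower bound already holds for equal-weight rules, with repeated nodes allowed.*

The constant may depend on the number of components of $g$. Every atlas and every $n>\tau$ are admissible, so we may choose them to suit the integrand.

**Reading off exponents.** For real $m\ge0$ and $c>0$, put $\beta=\tau-c/p$ and

$$\psi_{m,c}(t)=\begin{cases}t^{(m+c)/(c+\beta)},&m<\beta,\\ t\,(\log(e/t))^{1/p},&m=\beta,\\ t,&m>\beta,\end{cases}\qquad \kappa(m,c)=\min\Big\{1,\frac{m+c}{\tau+c/q}\Big\}.$$

**Corollary 2.3** (three criteria; Appendix B). *Write $r=2^{-j}$.*

*(a) If $\|\omega_j\|_P\le Cr^{m+c/P}$ for $P\in\{1,p\}$ and all $j$, then $\mathcal E_g\le C'\psi_{m,c}$.*

*(b) If for all large $j$ we have $\omega_j\ge r^m/C$ on a set of measure at least $r^c/C$, then $\mathcal E_g\ge\psi_{m,c}/C'$.*

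*(c) Let $0<\kappa<1$ and $1/P=1-\kappa/q$. If $\|\omega_j\|_P\le Cr^s$ for all $j$ and some $s>\kappa\tau$, then $\mathcal E_g(t)\le C't^\kappa$.*

## 3 The scaling law along a submanifold

**Theorem 3.1** (every codimension; Appendix B). *Let $\Sigma\subset\mathcal M$ be a closed smooth submanifold of codimension $c\ge1$, and let $m\ge0$. Let $g=f+s$ with $f\in H$ and $s$ bounded and Borel. Suppose that $s$ is smooth off $\Sigma$ with*

$$|\nabla^is|\le C_i\operatorname{dist}(\cdot,\Sigma)^{m-i}\qquad(i\ge0),$$

*and that $s$ vanishes on $\Sigma$ if $m>0$. Then $\mathcal E_g\le C\psi_{m,c}$.*

*Suppose also that $m\le\beta$ and that, in some local coordinates $(z,\zeta)$ with $\Sigma=\{\zeta=0\}$,*

$$s=|\zeta|^m\Theta(z,\zeta/|\zeta|)+o(|\zeta|^m)\quad\text{uniformly as }\zeta\to0,$$

*where $\Theta$ is continuous and the leading term is not a polynomial in $\zeta$ for some $z$. Then $\mathcal E_g\ge\psi_{m,c}/C$ for small $t$, even with all nodes off $\Sigma$.*

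A point on $\mathbb S^d$ with $p=2$ is the case of Anonymous (2026). The cases $c=1$, $m=0$, $p=2$ and $m=\beta$ confirm the exponent $1/(\tau+\frac12)$ and the factor $(\log(1/D))^{1/p}$ predicted there.

## 4 Codimension decides the cut locus up to four

Let $d\ge2$, fix $x\in\mathcal M$, and take $\Omega=\mathcal M\setminus\operatorname{Cut}(x)$. The field and value integrands are

$$g_0=\operatorname{Log}_x,\qquad g_1=\tfrac12d(x,\cdot)^2 .$$

Write $\mathcal E_m=\mathcal E_{g_m}$. The Hausdorff codimension $c$ of $\operatorname{Cut}(x)$ is an integer (Itoh & Tanaka, 1998). Define

$$\kappa^*(m,c)=\min\Big\{\kappa(m,c),\ \kappa\Big(m+\frac13,\ 1+\frac{2c}3\Big)\Big\}. \tag{4}$$

**Theorem 4.1** (the law at the cut locus; Appendices C and D). *Let $m\in\{0,1\}$.*

*(a)* Lower bound. *For every $\mathcal M$ and $x$, $\mathcal E_m\ge\psi_{m,c}/C$.*

*(b)* Exact orders. *We have $\mathcal E_m\le C\psi_{m,1}$ with $C$ independent of $x$. If $c\in\{1,d\}$, or if $\mathcal M$ is a compact rank-one symmetric space, then $\mathcal E_m\asymp\psi_{m,c}$.*

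*(c)* Upper bound. *For every $\mathcal M$, $x$ and $\epsilon>0$, $\mathcal E_m(t)\le C_\epsilon\,t^{\kappa^*(m,c)-\epsilon}$.*

*(d)* Sharpness. *For every $2\le c\le d-1$ there are a smooth metric on $\mathbb S^d$ and a point whose cut locus has codimension $c$, such that $\mathcal E_m(t)\ge t^{\kappa^*(m,c)}/C$.*

Unless stated otherwise, constants may depend on $x$. The upper bounds also hold for $hg_m$ with $h$ smooth.

**Which exponent is smaller.** The number $\kappa(m,c)$ is the largest $\kappa\le1$ with $\kappa\tau\le m+c/P$, where $1/P=1-\kappa/q$. Note that $1\le P\le p$. Moreover,

$$\frac cP\le\frac13+\frac{1+2c/3}{P}\iff c\le3+P .$$

Hence $\kappa^*=\kappa(m,c)$ whenever $c\le4$, and (a) and (c) then determine the exponent for every metric.

If $p\le2$ and $c\ge5$, the second entry of (4) attains the minimum. For $m=0$ it is strictly smaller than the first, because $\kappa(0,c)<1$ gives $P<2$. For example, with $d=6$, $c=5$ and $H^{7/2}$, the prediction (2) is $5/6$, while the metric in (d) has exponent $14/17$.

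**Table 1: Exponents in $H^\tau$.** In the first two rows the value bound carries the factor $(\log(e/D))^{1/2}$ when the fraction equals $1$.

| cut locus | field | value | loss | sharp for |
|---|---|---|---|---|
| $c=1$ | $\frac1{\tau+1/2}$ | $\min\{1,\frac2{\tau+1/2}\}$ | none | every metric |
| $c=d$, or rank-one symmetric | $\frac c{\tau+c/2}$ | $\min\{1,\frac{c+1}{\tau+c/2}\}$ | none | every such metric |
| $2\le c\le4$ | $\frac c{\tau+c/2}$ | $\min\{1,\frac{c+1}{\tau+c/2}\}$ | $\epsilon$ | every metric |
| $5\le c\le d-1$ | $\frac{4c+8}{6\tau+2c+3}$ | $\min\{1,\frac{4c+14}{6\tau+2c+3}\}$ | $\epsilon$ | some metric |

**Where the second exponent comes from.** In the example for (d), one component $\theta$ of the initial direction solves approximately $\theta^3+\delta\theta=y_1$, where $\delta$ is the distance to the cut locus. At $\delta\asymp r^{2/3}$ this solution changes by $r^{1/3}$ across a slab of width $r$. The slab has volume $r\delta^c=r^{1+2c/3}$, and it lies far outside the $r$-neighbourhood of the cut locus. Part (c) says that no smooth metric produces anything worse.

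**Corollary 4.2** (exact rules; Appendix D). *Let $Q$ be a positive rule that is exact on all Laplace eigenfunctions with eigenvalue below $T^2$, $T\ge1$, and has no node on $\operatorname{Cut}(x)$. For smooth $h$, the error $|(Q-\sigma)(hg_m)|$ is at most*

- *$CT^{-m-1}$ on every $\mathcal M$, uniformly in $x$;*
- *$CT^{-m-c}$ on compact rank-one symmetric spaces, uniformly in $x$;*
- *$C_\epsilon T^{-m-\min\{c,(2c+4)/3\}+\epsilon}$ for every $\mathcal M$, $x$ and $\epsilon>0$.*

Spherical designs with $N\asymp T^d$ nodes exist (Bondarenko et al., 2013). Their maximal field error is therefore $O(1/N)$, which is the order of the floor in Anonymous (2026, Theorem 3.4(c)).

## 5 Discussion

For positive rules, local polynomial approximation determines what a Sobolev certificate says about a bounded integrand. At a cut locus it leaves two candidates for the worst region: the tube around the cut locus, and the slab described above.

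Three limits remain. We have not determined when the $\epsilon$ in Theorem 4.1(c) can be removed, or whether its constant is uniform in $x$. The lower bounds concern the discrepancy alone and do not restrict the number of nodes. The Hardy–Krause part of the earlier law is not treated here.

## References

Anonymous. What a point set knows about a Riemannian minimizer: a scaling law at the cut locus. Under review for ICLR 2027, 2026.

A. Besse. *Manifolds all of whose Geodesics are Closed*. Springer, 1978.

A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178:443–452, 2013.

L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri, G. Travaglini. Quadrature rules and distribution of points on manifolds. *Ann. Sc. Norm. Super. Pisa* 13, 2014. arXiv:1012.5409.

G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.

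L. Colzani, G. Gigante, G. Travaglini. Trigonometric approximation and a general form of the Erdős Turán inequality. *Trans. AMS* 363, 2011. arXiv:1001.0948.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

M. Feldman, R. McCann. Monge's transport problem on a Riemannian manifold. *Trans. AMS* 354:1667–1697, 2002.

M. Frazier, B. Jawerth. Decomposition of Besov spaces. *Indiana Univ. Math. J.* 34:777–799, 1985.

J. Itoh, M. Tanaka. The dimension of a cut locus on a smooth Riemannian manifold. *Tôhoku Math. J.* 50:571–575, 1998.

J. Itoh, M. Tanaka. The Lipschitz continuity of the distance function to the cut locus. *Trans. AMS* 353:21–40, 2001.

W. Klingenberg. *Riemannian Geometry*, 2nd ed. De Gruyter, 1995.

N. Kruglyak. Smooth analogues of the Calderón–Zygmund decomposition, quantitative covering theorems and the $K$-functional for the couple $(L_q,W_p^k)$. *Algebra i Analiz* 8(4):110–160, 1996.

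J. Milnor. *Morse Theory*. Princeton University Press, 1963.

V. Popov. A one-sided $K$-functional and its interpolation spaces. *Trudy Mat. Inst. Steklov.* 163:196–199, 1984.

V. Popov, V. Khristov. Averaged moduli of smoothness for functions of several variables and function spaces generated by them. *Trudy Mat. Inst. Steklov.* 164:136–141, 1983.

M. Sion. On general minimax theorems. *Pacific J. Math.* 8:171–176, 1958.

H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.

F. Warner. The conjugate locus of a Riemannian manifold. *Amer. J. Math.* 87:575–604, 1965.

A. Weinstein. The cut locus and conjugate locus of a Riemannian manifold. *Ann. of Math.* 87:29–41, 1968.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264:495–515, 1983.

## How the appendix is organized

Appendix A proves the formula, and Appendix B derives the criteria and the law along submanifolds. Appendix C estimates the oscillation of the logarithm. Appendix D assembles Theorem 4.1 and constructs the example.

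## A The law for every integrand: proofs

The cost is monotone and subadditive in $(\omega_j)$, so we may assume that $g$ is scalar.

Let $\mathcal D_j$ consist of the cubes $I=B(z,r_I)$ with $r_I=2^{-j}$ and $z\in2^{-j}\mathbb Z^d\cap X$. Put $3I=B(z,3r_I)$. Let $w_I(f)$ be the least uniform error of a polynomial of degree at most $n$ on $3I$. Let $w_I$ be the same quantity for $g$ on $3I\cap\Omega$.

We use two standard facts, valid for $d/p<\tau<n$ and transferred to $\mathcal M$ by charts.

**(F1)** If $\varphi_I$ is supported in $\bar I\cap[-1,1]^d$ and $|\partial^\alpha\varphi_I|\le r_I^{-|\alpha|}$ for $|\alpha|\le n+1$, then $\|\sum a_I\varphi_I\|_H^p\le C\sum r_I^{d-\tau p}|a_I|^p$ (Frazier & Jawerth, 1985).

**(F2)** For $f\in H$, $\sum r_I^{d-\tau p}w_I(f)^p\le C\|f\|_H^p$ (Triebel, 1992, Section 3.5.1).

### A.1 The upper bound

Fix an integrable $F\ge0$ for which the factor $A$ multiplying $t$ in (3) is finite. By a partition of unity it suffices to bound $(Q-\sigma)(\chi g)$ in one chart, with $0\le\chi\in C_c^\infty((-1,1)^d)$.

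Use only cubes of levels $j\ge2$ with centres in $[-1,1]^d$. At each level, take nonnegative translates and dilates $\phi_I\in C_c^\infty(I)$ of one bump that sum to $1$ on $[-1,1]^d$. All identities below are on $[-1,1]^d$.

*Stopping.* Call $I$ *stopped* if $F\ge w_I/2$ on at least half of $I$, and *active* otherwise. For $I\in\mathcal D_j$ we have $w_I\le\omega_{j-2}$ on $I$. Hence

$$\sum_{I\text{ active}}r_I^{d-\tau p}w_I^p\le CA^p. \tag{5}$$

On a stopped cube, $w_I\le8(\mathsf M\sqrt F)^2$, where $\mathsf M$ is the uncentred maximal operator over cubes. Since $\mathsf M$ is bounded on $L^2$,

$$\int\sup_{I\text{ stopped}}w_I\mathbf 1_I\le C\int F. \tag{6}$$

*Approximants.* Let $\pi_I$ be a best approximation to $g$ on $I\cap\Omega$, and put $G_j=\sum_{I\in\mathcal D_j}\phi_I\pi_I$. A cube of level $j$ or $j+1$ that meets $I\in\mathcal D_j$ lies in $3I$. Hence $|g-G_j|$ and $|g-G_{j+1}|$ are at most $w_I$ on $I\cap\Omega$.

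The polynomial of each such cube differs on that cube by at most $2w_I$ from a best approximation on $3I$. Markov's inequality therefore gives

$$|\partial^\alpha(G_{j+1}-G_j)|\le C_\alpha w_Ir_I^{-|\alpha|}\quad\text{on }I.$$

*The sandwich.* Put $\Theta_1=1$ and $\Theta_j=\Theta_{j-1}\sum_{I\in\mathcal D_j\text{ active}}\phi_I$. Each factor takes values in $[0,1]$, so Leibniz's rule gives $|\partial^\alpha\Theta_j|\le(C\sum_{i\le j}2^i)^{|\alpha|}\le C2^{j|\alpha|}$ for $|\alpha|\le n+1$. Define

$$G=G_2+\sum_{j\ge2}\Theta_j(G_{j+1}-G_j),\qquad W=\sum_{j\ge2}\ \sum_{I\in\mathcal D_j\text{ stopped}}w_I\,\Theta_{j-1}\phi_I .$$

By (F1) and (5), $\|\chi G\|_H\le C(\|g\|_\infty+A)$.

A nonzero term of $W$ of level $j\ge3$ comes from a cube $I$ that meets an active $I'\in\mathcal D_{j-1}$. Then $3I\subset3I'$, so $w_I\le w_{I'}$. Each $I'$ is used a bounded number of times, so also $\|\chi W\|_H\le C(\|g\|_\infty+A)$.

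The difference between $g$ and the partial sum of $G$ through level $J$ is

$$\sum_{j=2}^J(\Theta_{j-1}-\Theta_j)(g-G_j)+\Theta_J(g-G_{J+1}).$$

By (5) the last term is $O(A2^{-J(\tau-d/p)})$. Thus $|g-G|\le W$ on $\Omega$. Since $\sum_j(\Theta_{j-1}-\Theta_j)\le1$, (6) gives $\sigma(\chi W)\le C\int F$.

Positivity of $Q$ now yields

$$|(Q-\sigma)(\chi g)|\le|(Q-\sigma)(\chi G)|+(Q-\sigma)(\chi W)+2\sigma(\chi W)\le Ct(\|g\|_\infty+A)+C\!\int\! F.\qquad\square$$

### A.2 The lower bound

Let $\mathcal A_t$ be the convex set of finitely supported sequences $(e_j)$ of bounded nonnegative functions on $X$ with $\big\|(2^{-j\tau}\|e_j\|_q)_j\big\|_{\ell^q}\le t$.

**Lemma A.1** (duality). *We have*

$$\mathcal K_g(t)=\sup\Big\{\sum_j\int e_j\omega_j:\ (e_j)\in\mathcal A_t,\ \sum_je_j\le1\Big\}.$$

*Proof.* The second term of (3) is $\sup_{\mathcal A_t}\sum_j\int e_j(\omega_j-F)$, which gives "$\ge$".

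Since $\omega_j\le\|g\|_\infty$, we may restrict $F$ to the weak-$*$ compact convex set $0\le F\le\|g\|_\infty$. The minimax theorem (Sion, 1958) then gives

$$\mathcal K_g(t)=\sup_{\mathcal A_t}\Big\{\sum_j\int e_j\omega_j-\|g\|_\infty\int\Big(\sum_je_j-1\Big)_+\Big\}.$$

Dividing every $e_j$ by $\max\{1,\sum_ie_i\}$ does not decrease the expression in braces. $\square$

Fix $(e_j)$ as in the lemma, and put $b_I=\int_{I\cap X}e_j$ for $I\in\mathcal D_j$. Then $\sum_j\int e_j\omega_j\le\sum_Ib_Iw_I$. We build two probability measures that detect this sum.

*Room for negative mass.* Let

$$N_j=\sum_{i\ge j}\sum_{I'\in\mathcal D_i}b_{I'}|3I'|^{-1}\mathbf 1_{3I'}.$$

For $I\in\mathcal D_j$, only cubes $I'\subset7I$ contribute on $3I$. Hence $\int_{3I}N_j\le C|I|$. For a large constant $C_0$, the set $A_I=\{y\in3I:N_j(y)\le C_0\}$ therefore fills at least half of $3I$. Considering the coarsest $I$ with $y\in A_I$ shows that

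$$\sum_Ib_I|3I|^{-1}\mathbf 1_{A_I}\le C_0. \tag{7}$$

*Multipoles.* By compactness, $w_I$ is the supremum of the approximation errors on finite subsets of $3I\cap\Omega$. Finite-dimensional duality gives a finitely supported signed measure $\xi_I=\xi_I^+-\xi_I^-$ on this set with three properties: its total variation is at most $1$, it annihilates polynomials of degree at most $n$, and $\xi_Ig\ge w_I/2$.

For these polynomials, Remez's inequality gives $\sup_{3I}|\pi|^2\le C|I|^{-1}\int_{A_I}\pi^2$. So there is a polynomial $\varpi_I$ with $|\varpi_I|\le C/|I|$ on $3I$ and $\int_{A_I}\varpi_I\pi=\xi_I^+\pi=\xi_I^-\pi$ for all such $\pi$. Push forward to $\mathcal M$ the measures

$$\mu^\pm=\sum_Ib_I\big(\xi_I^\pm-\varpi_I\mathbf 1_{A_I}\,\mathrm dy\big).$$

They have total mass zero, and $\mu^\pm\ge-C\sigma$ by (7). Also $(\mu^+-\mu^-)g\ge\frac12\sum_I b_Iw_I$. Each bracket annihilates polynomials and has bounded variation, so Hölder's inequality and (F2) give

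$$|\mu^\pm f|\le C\sum_Ib_Iw_I(f)\le Ct\|f\|_H .$$

For a small constant $\gamma$, both $\nu^\pm=\sigma+\gamma\mu^\pm$ are thus probability measures on $\Omega$ with $D(\nu^\pm)\le t/2$. One of them has error at least $\frac\gamma4\sum_I b_Iw_I$.

*Equal weights.* Let $Q_N$ be the empirical measures of independent samples from that measure $\nu$. Almost surely $Q_Ng\to\nu g$. Also $D(Q_N)\to D(\nu)$, since the unit ball of $H$ is relatively compact in $C(\mathcal M)$. Lemma A.1 completes the proof of Theorem 2.2. $\square$

## B From oscillation to exponents

**Proof of Corollary 2.3.** (a) Take $F=\omega_J$. The terms $j\ge J$ in (3) vanish, so

$$\mathcal K_g(t)\le C2^{-J(m+c)}+Ct\Big(\sum_{j<J}2^{j(\beta-m)p}\Big)^{1/p}.$$

Choose $2^{-J(c+\beta)}\asymp t$ if $m\le\beta$, and let $J\to\infty$ otherwise.

(b) For $j\ge j_0$, choose subsets $T_j$ of the given sets with measure exactly $2^{-jc}/C$. We apply Lemma A.1.

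- If $m<\beta$, take only $e_J=\mathbf 1_{T_J}$. It is admissible at $t\asymp2^{-J(c+\beta)}$ and gives at least a constant times $2^{-J(m+c)}$.
- If $m=\beta$, take $e_j=(1-2^{-m-c})2^{(j-J)(m+c)}\mathbf 1_{T_j}$ for $j_0\le j\le J$. It is admissible at $t\asymp2^{-J(m+c)}J^{1/q}$ and gives at least a constant times $2^{-J(m+c)}J$ for large $J$.
- If $m>\beta$, take a small multiple of $t\mathbf 1_{T_{j_0}}$.

Since $\mathcal K_g$ is increasing and concave, the bounds extend to all $t\le1$.

(c) The function $U=\sup_j2^{j\kappa\tau}\omega_j$ lies in $L^P$. Take $F=t^\kappa U^P$. The inequality $\omega_j>F$ forces $2^{j\kappa\tau}<U/F$. Summing a geometric series,

$$\sum_j2^{j\tau p}(\omega_j-F)_+^p\le CU^p(U/F)^{p(1-\kappa)/\kappa}=Ct^{-p(1-\kappa)}U^P .$$

Both terms of (3) are therefore $O(t^\kappa)$. $\square$

**Proof of Theorem 3.1.** The summand $f$ changes $\mathcal E_g$ by at most $t\|f\|_H$, which is $o(\psi_{m,c})$ when $m\le\beta$. So let $g=s$, and take $n>m+d$.

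Within distance $Cr$ of $\Sigma$ we have $\omega_j\le Cr^m$. Elsewhere Taylor's formula gives $\omega_j\le Cr^{n+1}\operatorname{dist}(\cdot,\Sigma)^{m-n-1}$. Integration gives the hypothesis of Corollary 2.3(a).

For the lower bound, include the coordinates $(z,\zeta)$, rescaled, in the atlas. For $z$ in a small open set, the leading term has uniform distance at least $1/C$ from the polynomials of degree at most $n$ on the punctured cube $B(0,\frac12)\setminus\{0\}$. By homogeneity, $\omega_j(z,\zeta)\ge r^m/C$ for these $z$, for $|\zeta|<r/2$ and for small $r$. Corollary 2.3(b) applies. $\square$

## C The logarithm near the cut locus

Write $L=g_0$ and $u=g_1$. Let $S$ be the unit sphere of $T_x\mathcal M$, and put $E(s,\theta)=\operatorname{Exp}_x(s\theta)$. The cut time $\rho:S\to(0,\infty)$ is Lipschitz (Itoh & Tanaka, 2001). For standard facts on cut and conjugate points see Klingenberg (1995).

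For $y=E(s,\theta)$ with $0<s\le\rho(\theta)$, put $\delta(y)=\rho(\theta)-s$. Let $\delta_0=\frac14\min\{1,\operatorname{inj}\mathcal M\}$ and $\delta(x)=\delta_0$. The set $\{\delta\ge\delta_0\}$ is compact in $\Omega$, so all derivatives of $L$ are bounded near it.

Let

$$k=\min_\theta\dim\ker \mathrm dE(\rho(\theta),\theta).$$

Let $J(s,\theta)$ be the Jacobian of $E$, positive before the cut time. Its order of vanishing in $s$ equals the dimension of the kernel. Therefore

$$J(\rho(\theta)-a,\theta)=\eta(\theta)a^k+O(a^{k+1}),\qquad \eta=\frac{(-1)^k}{k!}\,\partial_s^kJ(\rho(\theta),\theta)\ge0. \tag{8}$$

The function $\eta$ is Lipschitz, and it is positive exactly where the kernel has dimension $k$. We write $\eta(y)=\eta(\theta)$. By (8),

$$\operatorname{vol}\{\delta\le a\}\le Ca^{k+1}. \tag{9}$$

### C.1 Estimates for every metric

**Lemma C.1** (first order). *For $g_m$ and $r=2^{-j}$,*

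$$\omega_j(y)\le Cr^m\min\{1,r/\delta(y)\},\qquad \|\mathrm dL(y)\|\le C/\delta(y).$$

*Moreover $\|\omega_j\|_P\le Cr^{m+1/P}$ for $P\ge1$, with $C$ independent of $x$.*

*Proof.* Let $\gamma:[0,1]\to\mathcal M$ be a minimizing geodesic from $x$ to $y$, with final covector $\xi$. For a small fixed $a$,

$$u(y')\le\frac{d(x,\gamma(1-a))^2}{2(1-a)}+\frac{d(\gamma(1-a),y')^2}{2a},$$

with equality at $y$. The right side is smooth near $y$. So in each chart, uniformly in $x$,

$$u(y')\le u(y)+\xi(y'-y)+C|y'-y|^2. \tag{10}$$

On $\Omega$ we have $\xi=\mathrm du(y)$, and the geodesic flow recovers $L(y)$ smoothly from $(y,\xi)$. Let $O(y,r)$ be the oscillation of $\mathrm du$ on $B(y,r)\cap\Omega$. Then $\omega_j\le Cr^m\min\{1,r+O(y,r)\}$.

The next step is familiar from Monge's transport problem (Feldman & McCann, 2002). Let $0<\delta(y)\le\delta_0$, and let $z$ be the cut point beyond $y$. The inequality $d(x,y')\ge d(x,z)-d(y',z)$ is an equality at $y$. For $|y'-y|\le\delta(y)/C$ it gives

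$$u(y')\ge u(y)+\mathrm du(y)(y'-y)-C|y'-y|^2/\delta(y).$$

Apply this at $y'=y_1+e$, with $y_1\in\Omega$ and $|e|=|y_1-y|$. Use (10) from $y_1$ to $y_1+e$ and from $y$ to $y_1$. The result is $(\mathrm du(y)-\mathrm du(y_1))e\le C|e|^2/\delta(y)$, which proves the pointwise bounds.

By (10), $f=C|y|^2-u$ is convex and Lipschitz. For a convex function, the diameter of the subdifferential over a ball of radius $r$ is at most $Cr^{1-d}$ times the mass of $\Delta f$ on the ball of radius $4r$ (Carlier et al., 2024, Lemma 2.3 and proof of Theorem 2.1). Integration gives $\int O(y,r)\,\mathrm dy\le Cr$. Together with $\omega_j\le Cr^m$, this proves the last claim. $\square$

Put $\lambda(y)=(1+\|\mathrm dL(y)\|)^{-1}$, with the Hilbert–Schmidt norm. Thus $\lambda\ge\delta/C$.

**Lemma C.2** (the scale $\lambda^{3/2}$). *On $\Omega$, $|\nabla^jL|\le C_j\lambda^{1/2-3j/2}$ for $j\ge1$. Wherever $\rho$ is differentiable, $\mathrm d\rho$ vanishes on $\ker\partial_\theta E(\rho(\theta),\theta)$.*

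*Proof.* We use broken geodesics (Milnor, 1963). Fix $\ell$ with $(1+\operatorname{diam}\mathcal M)/\ell<\delta_0$, and put

$$\mathcal S(w,y)=\frac\ell2\sum_{i=0}^{\ell-1}d(w_i,w_{i+1})^2,\qquad w_0=x,\quad w_\ell=y.$$

The points $w_i(v)=\operatorname{Exp}_x(iv/\ell)$ form a critical point of $\mathcal S(\cdot,\operatorname{Exp}_xv)$. It is a global minimum when $v$ is minimizing. In normal coordinates at these points, $\mathcal S$ has bounded derivatives on a ball of fixed radius.

*The Hessian.* Let $v=L(y)$, and let $\mathsf H\ge0$ be the Hessian in $w$. The linearized critical equations form a three-term recurrence whose off-diagonal blocks are uniformly invertible. Its solutions with $z_0=0$ are the sampled Jacobi fields that vanish at $x$.

Suppose $\mathsf Hz=f$, so that $z_0=z_\ell=0$. Let $\tilde z$ be the solution of the recurrence with $\tilde z_0=0$ and $\tilde z_1=z_1$. Then $|z-\tilde z|\le C|f|$, and in particular $|\tilde z_\ell|\le C|f|$. Hence $|\tilde z|\le C\|\mathrm dL\||f|$. This proves $\mathsf H\ge\lambda/C$.

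*Rescaling.* Let $A=\lambda\mathsf H^{-1/2}$, so that $\|A\|\le C\lambda^{1/2}$. Put

$$\Psi(\xi,\zeta)=\lambda^{-2}\mathcal S(A\xi,\ y+\lambda^{3/2}\zeta).$$

At the origin, $\partial_\xi\Psi=0$ and $\partial_\xi^2\Psi=I$. On a fixed ball, $\partial_\xi^a\partial_\zeta^b\Psi=O(\lambda^{a/2+3b/2-2})$. This is bounded if $a\ge4$ or if $a,b\ge1$.

The only derivative of $\partial_\xi\Psi$ left to bound is $\partial_\xi^3\Psi(0,0)$. Taylor's formula and $\Psi(\pm\xi,0)\ge\Psi(0,0)$, for $\xi$ on a fixed sphere, bound it.

Implicit differentiation now bounds all derivatives at $0$ of the critical point $\xi(\zeta)$. Undoing the scaling and using $L=\ell\operatorname{Log}_xw_1$ proves the first claim.

*The kernel.* Let $v=\rho(\theta)\theta$ and $0\ne e\in\ker\mathrm d(\operatorname{Exp}_x)_v$. By the Gauss lemma, $e\perp v$. The vector $z=\mathrm dw(v)e$ is nonzero and satisfies $\mathsf Hz=0$. Since $w(v)$ is a minimum, $\partial_w^3\mathcal S(z,z,z)=0$.

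The endpoint of $v+\varepsilon e$ moves by $O(\varepsilon^2)$. Hence the Hessian at $w(v+\varepsilon e)$, evaluated on $(z,z)$, is $O(\varepsilon^2)$. If $v+\varepsilon e$ precedes its cut time, the bound $\mathsf H\ge\delta/C$ shows that it does so by $O(\varepsilon^2)$. For both signs of $\varepsilon$, the cut time in the direction of $v+\varepsilon e$ is thus at most $\rho(\theta)+C\varepsilon^2$. So $\mathrm d\rho(e)=0$. $\square$

The dimension statement in the next lemma is essentially that of Itoh & Tanaka (1998).

**Lemma C.3** (a regular piece). *We have $c=k+1$. The cut locus contains a bi-Lipschitz image $\Sigma$ of a $(d-c)$-dimensional ball, each point of which is reached by two minimizing vectors at distance at least $1/C$.*

*Proof.* Let $Z(\theta)=E(\rho(\theta),\theta)$, so that $\operatorname{Cut}(x)=Z(S)$.

If $k=0$, then $\operatorname{Exp}_x$ is a diffeomorphism on a ball around some cut vector. Each nearby cut point is not conjugate along its geodesic, so it is reached by a second minimizing vector. That vector lies outside the ball. This gives $\Sigma$, of dimension $d-1$. The Lipschitz image $Z(S)$ has no larger dimension.

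Let $k\ge1$. On the nonempty open set $\{\eta>0\}$, $\rho$ solves $\partial_s^{k-1}J=0$ and is smooth by the implicit function theorem. By the Gauss lemma and Lemma C.2, $\ker\mathrm dZ=\ker\partial_\theta E$ there. So $Z$ has constant rank $d-1-k$, with fibres of dimension $k$. Two disjoint local sections of this fibration give $\Sigma$.

Where $\eta=0$, $\mathrm dE$ has rank at most $d-k-1$. Under a $C^\infty$ map, the set where the rank is at most $\nu$ has an image of Hausdorff dimension at most $\nu$ (Federer, 1969, 3.4.3). Hence $\dim\operatorname{Cut}(x)=d-k-1$. $\square$

### C.2 When every cut point is conjugate

For the rest of this appendix, $k\ge1$. Then $\|\mathrm dL\|\ge1/(C\delta)$, so $\lambda\asymp\delta$. By Lemma C.2, $\lambda^{3/2}$ has bounded gradient on $\Omega$, and it tends to $0$ at the cut locus. Therefore

$$\delta(y')\asymp\delta(y)\quad\text{if }\delta(y)\le\delta_0\text{ and }d(y,y')\le\delta(y)^{3/2}/C. \tag{11}$$

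**Lemma C.4** (a better scale). *If $0<\delta(y)\le\delta_0$ and $j\ge1$, then*

$$|\nabla^jL(y)|\le C_j\Big(\delta(y)\sqrt{\delta(y)+\eta(y)}\Big)^{-j}.$$

*Proof.* Let $\theta_0$ be the direction of $y$, and put $l=\gamma_0\eta(\theta_0)$. Choose the constant $\gamma_0$ so small that $l\le\delta_0$ and that (8) gives $J(\rho-a,\theta_0)\asymp\eta a^k$ for $0\le a\le l$.

If $\delta(y)\ge\gamma_1l$, Lemma C.2 suffices. So assume $\delta(y)<\gamma_1l$, with $\gamma_1$ fixed in Step 3. Below, *bounded* means bounded in every $C^i$, uniformly in $\theta_0$.

*Step 1 (rescaling).* Take Fermi coordinates $(s,a)\in\mathbb R\times\mathbb R^{d-1}$ along the geodesic near its cut point, and put $s_1=\rho(\theta_0)-l$. For $b$ in a small fixed ball, (11) gives $\delta\asymp l$ at the point $(s_1,l^{3/2}b)$. By Lemma C.2, the minimizing geodesic from $x$ to this point has slope $l^{1/2}\varsigma(b)$ there, with $\varsigma$ bounded.

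A geodesic near the axis with position $a_1$ and slope $a_1'$ at $s_1$ is a graph

$$a(s)=a_1+(s-s_1)(\Gamma_1a_1+\Gamma_2a_1').$$

Here the matrices $\Gamma_i$ are smooth in $(s,a_1,a_1')$, because zero data give the axis. Our geodesics are therefore

$$(s_1+lT,\ l^{3/2}Y(T,b)),\qquad0\le T\le2,$$

with $Y$ bounded and $Y(0,b)=b$.

Let $v(T,b)\in T_x\mathcal M$ be the vector that reaches this point along this geodesic. The map $v$ is bounded. It is a local diffeomorphism, since the slice $s=s_1$ is transverse to the geodesics. In these variables $\operatorname{Exp}_x$ becomes $\tilde E(T,b)=(T,Y(T,b))$, up to the dilation.

*Step 2 (the cut hypersurface).* Let $\tilde J=\det\mathrm d\tilde E$. On the axis,

$$\tilde J(T,0)=\frac{J(s_1+lT,\theta_0)}{J(s_1,\theta_0)}\asymp(1-T)^k\qquad(0\le T\le1).$$

So $|\partial_T^k\tilde J(1,0)|\ge1/C$. On a neighbourhood of $(1,0)$ of fixed size, the equation $\partial_T^{k-1}\tilde J=0$ thus defines a bounded function $T_*(b)$. The cut parameter of the geodesic $b$ is continuous, equals $1$ at $b=0$, and solves this equation. It therefore equals $T_*(b)$.

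*Step 3 (inversion).* Put $\Delta=T_*(b)-T$. On $\{\Delta=0\}$, $\mathrm d\tilde E$ has corank at least $k$. Hence $\tilde J$ is $\Delta^k$ times a bounded function that stays away from zero on a fixed neighbourhood. Likewise, the adjugate of $\mathrm d\tilde E$ is $\Delta^{k-1}$ times a bounded matrix.

The coordinate fields of $(T,Y)$ therefore pull back to $\Delta^{-1}V_i$, with $V_i$ bounded. On $\{\Delta=0\}$, $V_i$ lies in $\ker\mathrm d\tilde E$, which is tangent to $\{\Delta=0\}$ by Lemma C.2. So $(V_i\Delta)/\Delta$ is bounded.

By induction, $j$ derivatives of $v$ with respect to $(T,Y)$ are $O(\Delta^{-j})$. The point $y$ has $b=0$ and $\Delta=\delta(y)/l$, so it lies in the fixed neighbourhood if $\gamma_1$ is small. Undoing the dilation gives $|\nabla^jL(y)|\le Cl^{-3j/2}(l/\delta(y))^j$. $\square$

**Lemma C.5** (counting). *Let $K$ be a compact subset of an open set in $\mathbb R^i$. Consider a family of smooth maps $F$ from this open set to $\mathbb R^i$ that is bounded in every $C^\nu$ near $K$. For each $\epsilon>0$ and $0<\gamma\le1$, every $F$ has at most $C_\epsilon\gamma^{-\epsilon}$ zeros in $K$ with $|\det\mathrm dF|\ge\gamma$.*

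*Proof.* We may assume that $\gamma$ is small. At such a zero, $\|\mathrm dF^{-1}\|\le C/\gamma$, so these zeros are $\gamma/C$-separated.

Cover $K$ by $C\gamma^{-3i/\nu}$ balls of radius $\gamma^{3/\nu}$, with $\nu\ge3$. On each doubled ball, the Taylor polynomial of degree $\nu$ is within $C_\nu\gamma^3$ of $F$ in $C^1$. By the contraction principle it has a nondegenerate zero within $C_\nu\gamma^2$ of each zero being counted, and these zeros are distinct. Bézout's theorem allows at most $\nu^i$ of them. Take $\nu>3i/\epsilon$. $\square$

**Lemma C.6** (shadows). *Let $0<a\le\delta_0/2$, $\Lambda\ge a$ and $0<\epsilon<1$. In each chart, the projection of $\{y\in X\cap\Omega:\delta\le a,\ \eta\le\Lambda\}$ along a coordinate axis has measure at most $C_\epsilon a^{k-\epsilon}\Lambda$.*

*Proof. Step 1 (variation on $S$).* Let $f(\theta)=F(\rho(\theta),\theta)$ in a chart of $S$, with $F$ smooth and $|f|\le C\eta$. We claim that

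$$\int_{\{\eta\le2\Lambda\}}|\nabla f|\le C_\epsilon\Lambda^{1-\epsilon}. \tag{12}$$

Consider the set $\{\gamma<|f|\le2\gamma\}$, on which $\eta\ge\gamma/C$. The part where $|\partial_if|<\gamma$ contributes at most $C\gamma$ to $\int|\partial_if|$.

On the rest, fix all coordinates except $\theta_i$. A solution of $f=b$ gives a zero of $(\partial_s^{k-1}J,\ F-b)$ in the variables $(s,\theta_i)$. Its Jacobian is $\pm k!\,\eta\,\partial_if$, of modulus at least $\gamma^2/C$. By Lemma C.5 there are at most $C\gamma^{-\epsilon}$ solutions. The one-dimensional area formula bounds the contribution by $C\gamma^{1-\epsilon}$.

Summing over dyadic $\gamma\le C\Lambda$ proves (12), since $\nabla f=0$ almost everywhere on $\{f=0\}$.

*Step 2 (flux).* Extend the coordinate field of the projection to a smooth field $V$ on $\mathcal M$. Put

$$\Xi=J\,\mathrm dE^{-1}V=\Xi^s\partial_s+\Xi^\theta .$$

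This field is smooth for $s>0$, since $J\,\mathrm dE^{-1}$ is the adjugate. It satisfies

$$\mathrm dE\,\Xi=JV,\qquad\partial_s\Xi^s+\operatorname{div}_S\Xi^\theta=J\operatorname{div}V. \tag{13}$$

Lemma C.1 and (8) give $|\Xi|\le C(\eta+\delta)\delta^{k-1}$ before the cut time. So $\Xi$ vanishes to order $k-1$ at $s=\rho$, and $\Xi_0(\theta)=\partial_s^{k-1}\Xi^\theta(\rho(\theta),\theta)$ satisfies $|\Xi_0|\le C\eta$.

At a point where $\rho$ is differentiable, let $\mathcal N=\mathrm d\rho(\Xi^\theta)-\Xi^s$. This is the derivative of $\delta=\rho-s$ along $\Xi$.

Differentiating the first identity of (13) $k-1$ times shows that $\partial_s^{k-1}\Xi\in\ker\mathrm dE$ at $s=\rho$. By the Gauss lemma and Lemma C.2, $\mathcal N$ therefore vanishes to order $k$ there. Differentiating the second identity $k-1$ times gives, at $s=\rho$,

$$\partial_s^k\mathcal N=\mathrm d\rho(\partial_s^k\Xi^\theta)+\partial_s^{k-1}\operatorname{div}_S\Xi^\theta=\operatorname{div}_S\Xi_0 .$$

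Since $\mathrm d\rho$ is bounded, Taylor's formula in $s$ yields

$$|\mathcal N|\le\delta^k|\operatorname{div}_S\Xi_0|+C\delta^{k+1}.$$

*Step 3 (projection).* Let $\chi=\chi_1(\delta/a)\chi_1(\eta/\Lambda)$, where $\chi_1$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Changing variables by $E$,

$$\int_\Omega(\chi+|V\chi|)\,\mathrm d\mathrm{vol}=\iint(J\chi+|\Xi\chi|)\,\mathrm ds\,\mathrm d\theta\le Ca^k\int_{\{\eta\le2\Lambda\}}\big(\Lambda+|\operatorname{div}_S\Xi_0|+|\nabla\eta|\big)\,\mathrm d\theta .$$

By (12), applied to $\eta$ and to the components of $\Xi_0$, this is at most $Ca^{k-\epsilon}\Lambda$.

The cut locus has dimension at most $d-2$, so almost every coordinate segment across the cube avoids it. On such a segment $\chi$ is Lipschitz. If $\chi=1$ somewhere on it, then the integral of $\chi+|V\chi|$ over the segment is at least $1$. Fubini's theorem finishes the proof. $\square$

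Fix an integer $\nu\ge1$. Call $y\in X\cap\Omega$ *$R$-regular* if every component of $\partial^\alpha L(y)$ is at most $R^{-|\alpha|}$ in modulus for $1\le|\alpha|\le\nu$.

**Lemma C.7** (few points are irregular). *Let $R$ be small. Every point of $X\cap\Omega$ that is not $R$-regular has $\delta\le CR^{2/3}$. For $a\ge R$, the irregular points with $a/2<\delta\le a$ have measure at most $C_\epsilon R^3a^{c-3-\epsilon}$.*

*Proof.* By Lemma C.4, an irregular point satisfies $\delta+\eta\le C(R/\delta)^2$. This gives the first claim. It also places the irregular points of the shell in the set of Lemma C.6, with $\Lambda=C(R/a)^2\ge a$.

Take a violation of least order. There are a component $\phi$ of a derivative of $L$ of order $j<\nu$, and an index $i$, such that

$$|\phi|\le CR^{-j},\qquad|\partial_i\phi|>R^{-j-1}. \tag{14}$$

Fix $\phi$, $i$ and a line parallel to the $i$-th axis. We count the points of the shell on this line with $\phi=b$ and $|\partial_i\phi|\ge1$.

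In the variable $v=L(y)$, Cramer's rule gives $\phi=\Pi(v)/\mathcal J(v)^{2j}$. Here $\Pi$ is smooth and $\mathcal J$ is the Jacobian of $\operatorname{Exp}_x$ in the chart. The points being counted solve $d$ smooth equations in $v$: the $d-1$ equations of the line, and

$$\frac{\Pi-b\mathcal J^{2j}}{1+|b|}=0 .$$

These systems form a bounded family, with Jacobian $\pm\mathcal J^{2j+1}\partial_i\phi/(1+|b|)$ at the solutions. By Lemmas C.1 and C.2, $|\mathcal J|\ge a^d/C$ and $|b|\le Ca^{-2j}$. The Jacobian is thus bounded below by a fixed power of $a$, and Lemma C.5 bounds the count by $Ca^{-\epsilon}$.

By the area formula, the part of the line in the shell where (14) holds has length at most $CRa^{-\epsilon}$. Multiplying by the measure of the shadow gives

$$CRa^{-\epsilon}\cdot a^{k-\epsilon}(R/a)^2=CR^3a^{c-3-2\epsilon}.\qquad\square$$

**Lemma C.8** (one jet controls a cube). *Let $0<\epsilon<1$, $\nu\epsilon\ge d+3$ and $R=r^{1-\epsilon}$, with $r$ small. If $y$ is $R$-regular, then $L$ is within $Cr^{d+2}$ of a polynomial of degree $\nu$ on $B(y,r)$.*

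*Proof.* Let $\pi$ be the Taylor polynomial of $L$ at $y$ of degree $\nu$, and put $\Phi=\operatorname{Exp}_x\circ\,\pi$. The polynomial $\zeta\mapsto\pi(y+R\zeta)$ has bounded coefficients. So $\Phi(y+R\zeta)-y-R\zeta$ has bounded derivatives near $\zeta=0$, and it vanishes there to order $\nu+1$. On $B(y,2r)$ it follows that

$$|\Phi-\mathrm{id}|\le Cr^{d+3},\qquad\|\mathrm d\Phi-I\|\le Cr^{d+2}.$$

Hence $\mathrm d\operatorname{Exp}_x$ is invertible on the connected set $\pi(B(y,2r))$. This set contains $L(y)$. Since $k\ge1$, every boundary point of the injectivity domain is critical. The set therefore lies inside that domain, and $L\circ\Phi=\pi$.

By the contraction principle, every $y'\in B(y,r)$ equals $\Phi(y'')$ for some $y''$ with $|y''-y'|\le Cr^{d+3}$. Since $\|\mathrm d\pi\|\le C/r$,

$$|L(y')-\pi(y')|=|\pi(y'')-\pi(y')|\le Cr^{d+2}.\qquad\square$$

**Proposition C.9** (oscillation at the cut locus). *Let $c\ge2$, $P\ge1$ and*

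$$s<m+\min\Big\{\frac cP,\ \frac13+\frac{1+2c/3}P\Big\}.$$

*If the degree $n$ is large enough, the oscillations of $g_m$ satisfy $\|\omega_j\|_P\le C2^{-js}$.*

*Proof.* Let $r=2^{-j}$ be small. Take $\epsilon$, $\nu$ and $R$ as in Lemma C.8, and $n\ge2\nu$. Since $u=\frac12|L|^2$, regular points have $\omega_j\le Cr^{d+2}$ for both values of $m$.

On $\{\delta\le R\}$ use (9) and $\omega_j\le Cr^m$. On the remaining irregular points use Lemmas C.1 and C.7. Summing over dyadic $a$ with $R\le a\le CR^{2/3}$,

$$\int\omega_j^P\le Cr^{(d+2)P}+Cr^{mP}\Big(R^c+\sum_a(R/a)^PR^3a^{c-3-\epsilon}\Big).$$

The sum is at most $CR^{-2\epsilon}\big(R^c+R^{(P+3+2c)/3}\big)$, by comparison with its two endpoints. Choose $\epsilon$ small. $\square$

## D The law at the cut locus: proofs

**Proof of Theorem 4.1(a).** Let $z$ lie in the set $\Sigma$ of Lemma C.3, with minimizing vectors $v_1,v_2$ and final covectors $\xi_1,\xi_2$. Let $y\in B(z,r/2)$, so that $B(y,r)\supset B(z,r/2)$.

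Along the two geodesics, $L$ tends to $v_1$ and to $v_2$. A polynomial is continuous at $z$, so $\omega_j(y)\ge|v_1-v_2|/2\ge1/C$ for $m=0$.

For $m=1$, take $e$ of length $\gamma r$ in the direction of $\xi_2-\xi_1$. By (10),

$$u(z+e)+u(z-e)-2u(z)\le-\gamma r/C+C\gamma^2r^2 .$$

A best approximation $\pi$ satisfies $|\pi-u(z)|\le Cr$ on the cube. Markov's inequality gives $|\nabla^2\pi|\le C/r$. Comparing second differences, $\gamma r/C\le4\omega_j(y)+C\gamma^2r$. A small fixed $\gamma$ gives $\omega_j(y)\ge r/C$.

The points $y$ in question have measure at least $r^c/C$, so Corollary 2.3(b) applies. $\square$

**Proof of Theorem 4.1(b).** The first claim follows from Lemma C.1 and Corollary 2.3(a).

If $c=d$, then $\eta>0$ everywhere, and the map $Z$ of Lemma C.3 has rank zero. The cut locus is a point, and $\rho$ is constant. The final velocity embeds $S$ in the unit sphere at that point, so it is a diffeomorphism onto that sphere.

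On a compact rank-one symmetric space, $\rho$ is constant and the cut locus is a point or a projective hyperplane. The geodesics normal to it are the minimizing geodesics to $x$ (Besse, 1978).

In both cases, tubular coordinates $(z,\zeta)$ give

$$L=(\rho-|\zeta|)\,\Theta(z,\zeta/|\zeta|),\qquad u=\tfrac12(\rho-|\zeta|)^2,$$

with $\Theta$ smooth. Theorem 3.1 gives the upper bound, and (a) gives the lower bound. $\square$

**Proof of Theorem 4.1(c).** For $c=1$ use (b). Otherwise let $0<\kappa<\kappa^*$ and $1/P=1-\kappa/q$. Then $\kappa\tau$ lies strictly below the bound in Proposition C.9. Apply Corollary 2.3(c). $\square$

**Proof of Theorem 4.1(d).** *The metric.* Write $y=(y',y'')\in\mathbb R^{d-c}\times\mathbb R^c$, and split $\theta\in\mathbb S^{d-1}$ in the same way. Put

$$\varphi(\theta')=\tfrac14\theta_1^4+\tfrac12\sum_{i=2}^{d-c}\theta_i^2 .$$

For large $A$, the function $A+\varphi(\theta')$ is the support function of a smooth convex body $K\supset B(0,6)$ with positive curvature.

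Parametrize the exterior of $K$ by the distance $s$ to $K$ and the outer normal $\theta$. The Euclidean metric is $\mathrm ds^2+\mathsf g_s$. Keep $\mathsf g_s$ for $s\le1$, and interpolate smoothly to $(3-s)^2\mathsf g_{\mathbb S^{d-1}}$ for $2\le s<3$. Add a point $x$ at $s=3$. This gives a smooth metric on $\mathbb S^d$, and we include the Euclidean chart of $K$ in the atlas.

The geodesic from $x$ with initial direction $\theta$ enters $K$ orthogonally at the point with normal $\theta$. For $y\in K$,

$$d(x,y)=3+\operatorname{dist}(y,\partial K)=3+\min_{|\theta|=1}\big(A+\varphi(\theta')-\theta\cdot y\big).$$

The minimizers $\theta$ are the initial directions of the minimizing geodesics.

*The cut locus.* If $y''\ne0$, then $\theta''$ is a positive multiple of $y''$, and $\theta'$ minimizes the strictly convex function

$$\varphi(\theta')-\theta'\cdot y'-|y''|\sqrt{1-|\theta'|^2}.$$

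The minimizer is unique and interior. Points outside $K$ also have a unique minimizing geodesic. The cut locus is the closure of the set of points with several minimizing geodesics, so it lies in $K\cap\{y''=0\}$.

Each point $(\nabla\varphi(\theta'),0)$ with $|\theta'|<1$ has a sphere of minimizers. These points fill an open subset of $\mathbb R^{d-c}$. So the codimension is $c$.

*The slab.* With $b=|y''|/\sqrt{1-|\theta'|^2}$, the minimizer satisfies

$$\theta_1^3+b\theta_1=y_1,\qquad(1+b)\theta_i=y_i\quad(2\le i\le d-c). \tag{15}$$

Consider the set

$$T_r=\Big\{|y_1|\le r/2,\quad r^{2/3}\le|y''|\le2r^{2/3},\quad\sum_{i=2}^{d-c}y_i^2\le\tfrac14\Big\},$$

which has measure $\asymp r^{1+2c/3}$. For $y\in T_r$, the cube $B(y,r)$ contains the segment on which the first coordinate is $rw$, $|w|<\frac12$, and the others are those of $y$.

Take any sequence $r\to0$ with points $y\in T_r$. By (15), $|\theta_1|\le r^{1/3}$ and $|\theta_i|\le|y_i|$ on these segments. Along a subsequence, uniformly in $w$, we have $br^{-2/3}\to b_0\ge1$ and $d(x,\cdot)\to d_0>0$. Hence $r^{-1/3}\theta_1\to\vartheta(w)$, where

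$$\vartheta^3+b_0\vartheta=w .$$

Since $L=d(x,\cdot)\,\theta$ and $\partial_1d(x,\cdot)=-\theta_1$, we obtain on the segment

$$r^{-1/3}L_1\to d_0\vartheta(w),\qquad r^{-4/3}\big(u-u|_{w=0}\big)\to-d_0\int_0^w\vartheta .$$

Comparing degrees shows that $\vartheta$ is not a polynomial, so neither limit is one. As the sequence was arbitrary, $\omega_j\ge r^{m+1/3}/C$ on $T_r$ for all small $r=2^{-j}$.

Corollary 2.3(b) gives $\mathcal E_m\ge\psi_{m+1/3,\,1+2c/3}/C$. Together with (a), this proves (d). $\square$

**Smooth densities.** Multiply an approximating polynomial by the Taylor polynomial of $h$. The oscillation of $hg$ in degree $2n$ is then at most $C\omega_j+C2^{-j(n+1)}$, where $\omega_j$ is that of $g$ in degree $n$. For large $n$ the extra term affects none of the upper bounds.

**Proof of Corollary 4.2.** Take $p=1$ and $\tau=d+2$. Brandolini et al. (2014, result (2) of the introduction) prove that a positive rule exact below $T^2$ has error at most $CT^{-\tau}\|(I-\Delta)^{\tau/2}f\|_{L^1}$, where $\Delta\le0$ is the Laplace–Beltrami operator. This norm is bounded by a constant times $\|f\|_{B^\tau_{1,1}}$, so $D(Q)\le CT^{-\tau}$.

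Here $q=\infty$ and $\psi_{m,c}(t)=t^{(m+c)/\tau}$. Theorem 4.1(b) and (c) give the three bounds. On a symmetric space the constants are uniform in $x$, because isometries act transitively, preserve exactness, and keep the derivatives of $h$ bounded. $\square$
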